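# The Learning Curve of the Exponentiated Gradient Algorithm for Long Filters with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper determines the learning curve of the Exponentiated Gradient Algorithm with Positive and Negative weights (EG± algorithm) in the limit of a long filter. The input vectors are independent and Gaussian, with equal variances and any covariance of bounded eigenvalue spread. The noise is Gaussian and the signal-to-noise ratio is bounded. The effective number of taps is small compared with the filter length but exceeds every power of its logarithm. The normalised learning rate is any fixed number between zero and one. Under these conditions the cumulative squared error follows an explicit deterministic system.**

For white input and a target within the weight budget, the system reduces to one scalar equation. The same equation holds for coloured input when the echoes are separated by more than twice the correlation length. It shows that taps are acquired in order of size, and that the unused weights undergo a freezing transition. For taps of equal size and a matched budget we obtain the exact convergence time, the best learning rate, and the gain over gradient descent at equal steady-state error.

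The limit is also proved for a tapped delay line with coloured input, provided the learning rate is sufficiently small.

Keywords— **Exponentiated gradient, Learning curve, Mean squared error, Sparse systems, Sweeping process, Echo cancellation.**

## I. Introduction

ADAPTIVE filters are compared by how quickly they reach a given accuracy. Hill and Williamson [1] made this comparison between gradient descent (GD) and the EG± algorithm of Kivinen and Warmuth [2]. They estimated the steady-state mean squared error (MSE) for uncorrelated inputs and small learning rates, and found by simulation that EG± reaches it sooner when the target is sparse. The present paper computes the transient that they simulated. It allows correlated input elements and learning rates that are not small.

At trial $t=0,1,\ldots$ the algorithm receives a $k$-length vector $\mathbf x_t\sim N(0,R)$ and predicts $y_t=\mathbf u\cdot\mathbf x_t+n_t$. The $n_t$ are $N(0,\sigma^2)$, independent of each other and of the input. We assume $R_{ii}=1$ and $\kappa^{-1}I\preceq R\preceq\kappa I$, and write $\|\mathbf v\|_R^2=\mathbf v^TR\mathbf v$. In the form given in [1], the EG± algorithm with learning rate $\eta$ and weight budget $U$ is

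$$w_{t,i}=U\frac{\sinh z_{t,i}}{\sum_j\cosh z_{t,j}},\qquad \mathbf z_{t+1}=\mathbf z_t+2\eta e_t\mathbf x_t,\qquad \mathbf z_0=0, \tag{1}$$

where $e_t=y_t-\mathbf w_t\cdot\mathbf x_t$. Its cumulative loss is $L_t=\sum_{r<t}e_r^2$. The slope of $L_t$ over a window of trials is the *learning curve*.

For $R=I$ and $U\approx\|\mathbf u\|_1$, the steady-state prediction of [1] is

$$\mathrm{MSE}\approx\sigma^2\Big(1+\eta\big(\|\mathbf u\|_1-\|\mathbf u\|_2^2/\|\mathbf u\|_1\big)\Big). \tag{2}$$

The natural parameters are

$$M=\eta U,\quad \xi_0=\sigma^2+\|\mathbf u\|_R^2,\quad s=\frac{U^2}{\xi_0},\quad \Lambda=\log\frac{2k}{s},\quad T=\frac{s\Lambda}{M}. \tag{3}$$

Here $M$ is the normalised learning rate, $\xi_0$ is the initial MSE, and $s$ is an effective number of taps. Learning will take place on the time scale $T$. We consider any sequence of problems in which $k\to\infty$, $\kappa$ is fixed, and

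$$\liminf\sigma^2/\xi_0>0,\qquad s\to\infty,\qquad s/k\to0,\qquad \log k=s^{o(1)}. \tag{4}$$

For example, $s=k^\alpha$ is allowed for every $0<\alpha<1$.

Exact learning curves are known for GD [3], [4], whose update is linear. Scaling limits are known for nonlinear algorithms that act coordinate by coordinate, with white input and times of order $k$ [5]. For EG± and its relatives there are local or approximate analyses [1], [6], [7] and upper bounds [2], [8], [9].

The closest exact results concern gradient flows with very small initial weights [10], [11]. These flows activate coordinates one after another, in the manner of the inverse scale space flow [12]. They contain no gradient noise. At fixed $M$ that noise changes the convergence time at leading order, and its strength depends in turn on the error.

Our main step is to use the cumulative loss as the clock. The noise then becomes a Brownian motion, and its effect can be computed as in Derrida's random energy model [13]. The remaining dynamics become those of a point pushed by a moving convex set, which is Moreau's sweeping process [14].

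## II. Algorithm Reparameterisation

Put $\mathbf b_t=\mathbf z_t/2\eta=\sum_{r<t}e_r\mathbf x_r$ and

$$F(\mathbf b)=\frac U{2\eta}\log\Big(\frac1s\sum_i2\cosh 2\eta b_i\Big). \tag{5}$$

The function $F$ is convex and $\mathbf w_t=\nabla F(\mathbf b_t)$. Its minimum is $F(0)=U\lambda_0$, where $\lambda_0=\Lambda/2\eta$.

Let $X$ take the values $\pm x_{t,i}$ with probabilities proportional to $e^{\pm z_{t,i}}$. The increment of $F$ at trial $t$ is $(U/2\eta)\log \mathrm E\,e^{2\eta e_tX}$. By Taylor's theorem this equals $e_t\mathbf w_t\cdot\mathbf x_t+M\gamma_te_t^2$, where $\gamma_t$ is the variance of $X$ under an exponential tilt with parameter between $0$ and $2\eta e_t$. With $H(\mathbf b)=F(\mathbf b)-\mathbf u\cdot\mathbf b$, it follows that

$$H(\mathbf b_{t+1})-H(\mathbf b_t)=e_tn_t-(1-M\gamma_t)e_t^2. \tag{6}$$

The loss bounds of [2] come from bounding the second-order term in this identity. We will show that $\gamma_t\approx1$ for independent input vectors. Equation (6) then determines the loss once $F(\mathbf b_t)$ is known.

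Most coordinates of $\mathbf b_t$ contain only noise, with variance $q=L_t$. About $ke^{-a}$ of them lie near $\sqrt{2aq}$. The feedback in (1) can move only $O(s)$ coordinates appreciably, so the groups with $a<\Lambda$ are unaffected by it. This suggests that the noise holds $F/U$ at or above the *level*

$$\lambda(q)=\max_{0\le a\le\Lambda}\Big(\frac{\Lambda-a}{2\eta}+\sqrt{2aq}\Big)=\begin{cases}\lambda_0+\eta q,&q\le q_c,\\ \sqrt{2\Lambda q},&q\ge q_c,\end{cases} \tag{7}$$

where $q_c=\Lambda/2\eta^2$. Its derivative is $\eta\theta$, with $\theta=\min(1,\sqrt{q_c/q})$. At $q_c$ the maximising group has shrunk to about $s$ coordinates. As in the random energy model, we call this *freezing*.

## III. MSE / Time Relationships

The preceding argument suggests replacing $F$ by

$$G(\boldsymbol\zeta,q)=U\max\big(\lambda(q),\|\boldsymbol\zeta\|_\infty\big)=\max_{\|\boldsymbol\omega\|_1\le U}\big[\boldsymbol\omega\cdot\boldsymbol\zeta+(U-\|\boldsymbol\omega\|_1)\lambda(q)\big], \tag{8}$$

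where $\boldsymbol\zeta$ is the noise-free part of $\mathbf b_t$. We therefore seek locally Lipschitz functions $\boldsymbol\zeta(t)$ and $q(t)\ge0$, both starting at zero, such that almost everywhere

$$\dot{\boldsymbol\zeta}=R(\mathbf u-\boldsymbol\omega),\qquad \boldsymbol\omega(t)\text{ a maximiser in (8)}, \tag{9}$$

$$(1-M)q+G(\boldsymbol\zeta,q)-U\lambda_0=\sigma^2t+\mathbf u\cdot\boldsymbol\zeta. \tag{10}$$

Theorem 1 states that this system describes the algorithm. All three theorems are proved in the appendix.

**Theorem 1:** *For $0<M<1$ and $\sigma>0$, the system (9), (10) has a unique solution, and almost everywhere*

$$\dot q=\frac{\sigma^2+\|\mathbf u-\boldsymbol\omega\|_R^2}{1-\eta\|\boldsymbol\omega\|_1-\eta(1-\theta)(U-\|\boldsymbol\omega\|_1)}. \tag{11}$$

*Suppose that the vectors $\mathbf x_t$ are independent, that $M\in(0,1)$ is fixed, and that (4) holds. Then for every $A>0$, in probability,*

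$$\max_{t\le AT}\left\{\frac{|L_t-q(t)|}{\xi_0T}+\frac1{\sqrt{\xi_0}\,T}\Big\|\sum_{r<t}\mathbf w_r-\int_0^t\boldsymbol\omega\Big\|_R\right\}\to0. \tag{12}$$

Thus $\dot q$ is the learning curve and $\boldsymbol\omega$ is the mean weight vector, when both are averaged over any window whose length is a fixed fraction of $T$. The target need not be exactly sparse, and it need not satisfy $\|\mathbf u\|_1\le U$.

When $\|\mathbf u\|_1\le U$ we have $G\ge\mathbf u\cdot\boldsymbol\zeta$, so

$$q(t)\le\frac{\sigma^2t+U\lambda_0}{1-M}.$$

This has the form of the worst-case bound in [2]. Equation (10) gives the exact amount by which the loss falls short of it.

The system can often be solved. Let $S$ be the support of $\mathbf u$. Call the target *resolved* if $R_{ij}=0$ for distinct $i,j\in S$, and $\sum_{i\in S}|R_{ji}|\le1$ for every $j$. Every target is resolved when $R=I$. If $R_{ij}=0$ for $|i-j|>d$, any target whose taps are more than $2d$ apart is resolved.

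**Theorem 2:** *Let $0<M<1$ and $\sigma>0$, and let $\mathbf u$ be resolved with $\|\mathbf u\|_1\le U$. Then $q(t)$ is the unique root of*

$$(1-M)q+U(\lambda(q)-\lambda_0)=\sigma^2t+\sum_i|u_i|\min\big(|u_i|t,\lambda(q)\big). \tag{13}$$

*The threshold $\lambda(q(t))/t$ is decreasing. Call a tap acquired once its magnitude exceeds this threshold. Let $P(t)$ be the sum of the magnitudes of the acquired taps, and $E(t)$ the sum of the squares of the others. Then almost everywhere*

$$\dot q=\frac{\sigma^2+E(t)}{1-\eta P(t)-\eta(1-\theta)(U-P(t))}. \tag{14}$$

Equation (14) is a transient counterpart of (2). Taps not yet acquired act as additional noise. Acquired taps add misadjustment in proportion to their size. The unused budget $U-P$ adds misadjustment only after freezing.

The matrix $R$ does not appear in (13). For resolved echoes, colouring the independent input vectors has no effect on the limiting curve.

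## IV. Explicit Results

Consider a resolved target with $m$ taps of equal magnitude $a$. Take $U=ma$, and let $\nu=\sigma^2/ma^2$ be the noise-to-signal ratio. Then $\Lambda\sim\log(k/m)$.

All taps are acquired at the time $t^*$ for which $at^*=\lambda(q)$. At that time (13) reads $(1-M)q=\sigma^2t^*+U\lambda_0$. Substituting the two branches of (7) gives

$$\frac{t^*}{m\Lambda}=\begin{cases}\dfrac1{2M\,(1-M(1+\nu))},&M\le M^*,\\[3mm] \dfrac{\nu+\sqrt{\nu^2+(1-M)/M}}{1-M},&M\ge M^*,\end{cases}\qquad M^*=\frac1{2(1+\nu)}. \tag{15}$$

For $M\le M^*$ the learning curve is a step. It stays at $\xi_0$ until $t^*$ and then drops to $\sigma^2/(1-M)$, which agrees with (2) to first order. For $M>M^*$ freezing comes first, and the MSE rises above $\xi_0$ before the taps are acquired.

In both cases $q(t^*)\ge\xi_0t^*$ and $at^*\ge\sqrt{2\Lambda q(t^*)}$. Hence

$$t^*\ge2(1+\nu)m\Lambda,$$

with equality at $M=M^*$. The fastest learning rate is the one at which acquisition and freezing coincide. As $\nu\to0$ the minimum approaches $2m\log(k/m)$, the number of noiseless measurements needed by batch $\ell_1$ minimisation [15].

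A budget that is too large has a delayed cost. Suppose $U>\|\mathbf u\|_1$ and all taps are acquired before freezing. By (14) the MSE first settles at $\sigma^2/(1-\eta\|\mathbf u\|_1)$. After freezing it climbs towards $\sigma^2/(1-\eta U)$.

### A. Algorithm Comparison

For independent white input, GD with learning rate $\eta'$ satisfies

$$\mathrm E\|\mathbf w_{t+1}-\mathbf u\|_2^2=\big(1-4\eta'+4\eta'^2(k+2)\big)\mathrm E\|\mathbf w_t-\mathbf u\|_2^2+4\eta'^2k\sigma^2.$$

Its limiting steady-state MSE is $\sigma^2/(1-M)$ when $\eta'=M/k$. It then needs

$$t_{GD}\sim\frac{k\log(1/\epsilon)}{4M(1-M)}$$

trials to remove all but a fraction $\epsilon$ of the initial gap. For equal taps, fixed $\epsilon$ and $M\le M^*$, the comparison proposed in [1] therefore gives

$$\frac{t_{GD}}{t^*}\sim\frac{k}{m\log(k/m)}\cdot\frac{1-M(1+\nu)}{2(1-M)}\,\log\frac1\epsilon .$$

### B. Echo Cancellation

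Room responses have decaying envelopes. Take $R=I$, $|u_i|=ae^{-i/n}$ and $U=\|\mathbf u\|_1$, with $n\to\infty$ and (4) in force. Put $r=\min(1,\lambda/at)$. Up to terms that vanish in the limit, (14) becomes

$$\dot q=\frac{\sigma^2+r^2\|\mathbf u\|_2^2}{1-M+M\theta r}.$$

Before freezing, $\lambda_0\le\lambda\le2\lambda_0$. During that phase the unacquired echo power falls as $t^{-2}$ once $r<1$, on the time scale $n\Lambda/M$. The GD curve falls exponentially, but on the much longer scale $k/M$. The advantage of EG± is thus greatest early in convergence, which is where it was seen most consistently in [1].

In an echo canceller successive input vectors are shifts of one another, and they remain dependent over $k$ trials. The limit persists if the learning rate is small enough.

**Theorem 3:** *Let $\mathbf x_t=(a_t,\ldots,a_{t-k+1})$, where $(a_t)$ is a zero-mean, unit-variance stationary Gaussian sequence whose spectral density, normalised to mean one, lies in $[\kappa^{-1},\kappa]$. Suppose that (4) holds, that $\|\mathbf u\|_1\le U$, and that $k^{-3}\le M\le s^{-3}$. Then (12) holds.*

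The upper limit on $M$ does not involve $k$. For $M=s^{-3}$ and $s\le k^{1/5}$, the whole transient covered by (12) is shorter than one passage through the delay line.

## V. Conclusion

For long filters with independent Gaussian inputs, the cumulative loss of the EG± algorithm has been shown to follow the system (9), (10) at every fixed $M<1$. For resolved targets within the budget, this gives the learning curve and the convergence time explicitly.

The results concern errors averaged over windows of length comparable to $T$. They do not describe the instantaneous MSE, the case $M\ge1$, or a signal-to-noise ratio that grows with $k$. The learning curve of a tapped delay line at fixed $M$ remains open.

## APPENDIX

## I. THE PROOF OF THEOREM 1

Multiplying $\mathbf u$, $n_t$, $U$ and $1/\eta$ by a common factor leaves $\mathbf z_t$ unchanged, so assume $\xi_0=1$. Then $U=\sqrt s$ and $U\lambda_0=T/2$. Write

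$$N=\lfloor AT\rfloor,\quad \ell=\log k,\quad \mathbf v_t=\mathbf w_t-\mathbf u,\quad \xi_t=\sigma^2+\|\mathbf v_t\|_R^2.$$

Constants $C$ depend only on $A$, $M$, $\kappa$ and the lower bound on $\sigma$. In particular $\|\mathbf w_t\|_2\le C\sqrt{\xi_t}$. "With high probability" means with probability tending to one. Terms $o(\cdot)$ are uniform in time. By (4), $N\le k$ for large $k$.

### A. The deterministic system

Give pairs $(\boldsymbol\zeta,t)$ the squared norm $\boldsymbol\zeta^TR^{-1}\boldsymbol\zeta+\sigma^2t^2$, with inner product $\langle\cdot,\cdot\rangle$. Let

$$g(\boldsymbol\zeta,t,q)=(1-M)q+G(\boldsymbol\zeta,q)-U\lambda_0-\sigma^2t-\mathbf u\cdot\boldsymbol\zeta,$$

and let $\mathcal C(q)$ be the closed convex set where $g\le0$. The function $g$ increases in $q$ at a rate between $1-M$ and $1$. Shifting $t$ shows that $\mathcal C(q)$ is Lipschitz in the Hausdorff distance.

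Moreau's theorem [14] states that for a Lipschitz family of nonempty closed convex sets, each starting point in $\mathcal C(0)$ gives a unique Lipschitz path $Y(q)\in\mathcal C(q)$ such that $-Y'(q)$ lies in the normal cone almost everywhere. Start this path at zero and write $Y(q)=(\boldsymbol\zeta_q,t_q)$.

The path satisfies $g=0$. Otherwise it would be constant on a maximal interval where $g<0$, and $g$ would increase from zero on that interval. The normal cone is generated by the subgradients of $g$. Hence

$$Y'(q)=t_q'\,\big(R(\mathbf u-\boldsymbol\omega_q),1\big),\qquad t_q'\ge0,$$

with $\boldsymbol\omega_q$ a maximiser in (8).

At a point of differentiability, let $\tilde{\boldsymbol\omega}$ be any maximiser. Along the path, the bracket in (8) with $\tilde{\boldsymbol\omega}$ held fixed touches $G$ from below. Therefore

$$\frac{d}{dq}G(\boldsymbol\zeta_q,q)=\tilde{\boldsymbol\omega}\cdot\boldsymbol\zeta_q'+(U-\|\tilde{\boldsymbol\omega}\|_1)\eta\theta. \tag{16}$$

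Differentiating $g=0$ now gives

$$t_q'\big(\sigma^2+\|\mathbf u-\boldsymbol\omega_q\|_R^2\big)=1-M+(U-\|\boldsymbol\omega_q\|_1)\eta\theta\in[1-M,1].$$

So $t_q'>0$ almost everywhere, and $t_q$ has an absolutely continuous inverse $q(t)$. This gives (9)–(11).

We claim that $\|\mathbf u-\boldsymbol\omega\|_R\le\|\mathbf u\|_R$ almost everywhere. By (9) and the Cauchy–Schwarz inequality, this holds whenever $\boldsymbol\omega\cdot\dot{\boldsymbol\zeta}\ge0$. There are two cases.

* If $\|\boldsymbol\zeta\|_\infty\le\lambda$, zero is also a maximiser. Comparing the two versions of (16) gives $\boldsymbol\omega\cdot\boldsymbol\zeta_q'=\|\boldsymbol\omega\|_1\eta\theta\ge0$.
* On a maximal time interval where $\|\boldsymbol\zeta\|_\infty>\lambda$, (9) is the gradient flow of the fixed convex function $U\|\boldsymbol\zeta\|_\infty-\mathbf u\cdot\boldsymbol\zeta$ in the $R^{-1}$ norm. The speed of such a flow, here $\|\mathbf u-\boldsymbol\omega\|_R$, is nonincreasing [16, Theorem 3.1]. Since $\lambda$ increases, $\boldsymbol\omega\cdot\dot{\boldsymbol\zeta}=U\,d\|\boldsymbol\zeta\|_\infty/dt$ is positive on a set of positive measure arbitrarily near the start of the interval. The claim follows on the whole interval.

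Consequently

$$1-M\le t_q'\le\sigma^{-2},\qquad \|\boldsymbol\omega_q\|_2+\|\boldsymbol\zeta_q'\|_2\le C, \tag{17}$$

and the solution is Lipschitz and defined for all $t\ge0$.

Conversely, the same differentiation gives $\dot q\ge\sigma^2$ for any solution of (9), (10). Reparameterised by $q$, that solution is Moreau's path. This proves uniqueness.

### B. The conservation law

We first exclude bursts in which a few taps carry most of the weight. Comparison with an earlier iterate, used below, is a device from the analysis of last iterates [17].

Put $\beta=(1-M)^2/16$, $B=s^{1-\beta/2}$ and $D=\lceil s^{\beta/6}\rceil$. Let $\tau$ be the first time that $\xi_t>B$, or $N$ if that is earlier.

**Lemma 1:** *With high probability $\tau=N$, $\max_{t<N}e_t^2=o(T)$, $L_N+\sum_{t<N}\xi_t\le CT$, and for all $t\le N$*

$$(1-M)L_t+F(\mathbf b_t)-U\lambda_0=\sigma^2t+\mathbf u\cdot\mathbf b_t+o(T). \tag{18}$$

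*Proof:* Let $p_{t,i}=\cosh z_{t,i}/\sum_j\cosh z_{t,j}$. Since $p_{t,i}\le|w_{t,i}|/U+1/k$, we have $U\|\mathbf p_t\|_2\le C\sqrt B$ for $t<\tau$. The following three statements hold together with high probability.

(i) For $t<\tau$,
$$\|\mathbf x_t\|_\infty\le C\sqrt\ell,\quad |e_t|+|\mathbf w_t\cdot\mathbf x_t|\le C\sqrt{B\ell},\quad \Big|\sum_ip_{t,i}x_{t,i}^2-1\Big|\le C\ell\|\mathbf p_t\|_2.$$

(ii) For $t<\tau$,
$$\sum_{r=t}^{\tau-1}e_r^2\ge\tfrac12\sum_{r=t}^{\tau-1}\xi_r-CB\ell.$$

(iii) For $t<N$ and $D\le\Delta\le N$,
$$\sum_{r=t}^{t+\Delta-1}(n_r-\mathbf v_t\cdot\mathbf x_r)^2\le2\Delta\xi_t.$$

Statement (i) consists of conditional Gaussian tail bounds. Its quadratic form has mean one and Frobenius norm at most $\kappa\|\mathbf p_t\|_2$. For (ii), the conditional expectation of $\exp(\xi_r/8B-e_r^2/4B)$ is at most one when $\xi_r\le B$, so the supermartingale maximal inequality applies. The sum in (iii) is $\xi_t$ times a $\chi^2_\Delta$ variable, and $D/\ell\to\infty$. A union bound completes each case.

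Put $\delta=s^{-\beta/4}\ell$, so that $D\delta\to0$. By (i), each update before $\tau$ multiplies the probabilities defining $X$ by $1+O(\delta)$. The same is true of the intermediate tilt defining $\gamma_t$. Hence for $t<\tau$

$$\gamma_t=1+O(\delta),\qquad |\sqrt{\xi_{t+1}}-\sqrt{\xi_t}|\le C\delta U\|\mathbf p_t\|_2\le C\delta\sqrt B. \tag{19}$$

Convexity gives $H(\mathbf b_\tau)-H(\mathbf b_t)\ge\mathbf v_t\cdot(\mathbf b_\tau-\mathbf b_t)$. With (6) this becomes

$$\sum_{r=t}^{\tau-1}(1-M\gamma_r)e_r^2\le\sum_{r=t}^{\tau-1}e_r(n_r-\mathbf v_t\cdot\mathbf x_r). \tag{20}$$

By Cauchy–Schwarz, (iii) and (19), for $t\le\tau-D$ and large $k$,

$$\sum_{r=t}^{\tau-1}e_r^2\le\frac{(\tau-t)\xi_t}{4\beta}. \tag{21}$$

Suppose $\xi_\tau>B$, and write $S_t=\sum_{r=t}^{\tau-1}\xi_r$. By (19), $\tau>D$ and $\xi_r\ge B/4$ on the last $D$ trials. Thus $S_{\tau-D}\ge BD/4$, and the right side of (ii) is at least $S_t/4$ for $t\le\tau-D$. For these $t$, (21) gives

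$$\xi_t\ge\frac{\beta S_t}{\tau-t},\qquad\text{so}\qquad S_t\ge S_{t+1}\Big(1+\frac1{\tau-t}\Big)^\beta.$$

The first inequality at $t=0$ gives $S_0\le\tau/\beta$. Multiplying the second over $t<\tau-D$ gives

$$\frac{BD}4\Big(\frac{\tau+1}{D+1}\Big)^\beta\le\frac\tau\beta .$$

Hence $B\le CN^{1-\beta}=s^{1-\beta+o(1)}$, a contradiction. Therefore $\tau=N$.

Now (21) at $t=0$ gives $L_N\le CT$. Statement (ii) gives $\sum\xi_t\le CT$, and (i) gives $e_t^2=o(T)$. The martingale $\sum(e_rn_r-\sigma^2)$, stopped at $\tau$, has variance at most $2NB=o(T^2)$. Doob's inequality and summation of (6) give (18). ∎

### C. The noise and the level

Let $\mathbf h_t=-R\sum_{r<t}\mathbf v_r$.

**Lemma 2:** *On an enlarged probability space there is a Brownian motion $W$ with covariance $R$ such that*

$$\mathbf b_t=\mathbf h_t+W(L_t)+\mathbf c_t,$$

*where $\max_{t\le N}\|\mathbf c_t\|_2=o(T)$ with high probability.*

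*Proof:* Given the past, $(e_t,\mathbf x_t)$ is Gaussian with $\mathrm Ee_t^2=\xi_t$ and $\mathrm Ee_t\mathbf x_t=-R\mathbf v_t$. Take a fresh standard Gaussian $g_t$ and put

$$\tilde{\mathbf x}_t=\mathbf x_t+R\mathbf v_t\big(e_t/\xi_t+g_t/\sqrt{\xi_t}\big).$$

Computing covariances shows that $\tilde{\mathbf x}_t$ is $N(0,R)$, independently of $e_t$ and the past. Join the increments $e_t\tilde{\mathbf x}_t$ by independent Brownian bridges with covariance $R$ and durations $e_t^2$. The result is a Brownian motion with $W(L_t)=\sum_{r<t}e_r\tilde{\mathbf x}_r$.

The increments of $\mathbf c_t$ are $R\mathbf v_t(1-e_t^2/\xi_t-e_tg_t/\sqrt{\xi_t})$. They are martingale differences with conditional second moment at most $3\kappa B$ before $\tau$. Doob's inequality and Lemma 1 finish the proof. ∎

By Lemmas 1 and 2 we may fix $K$ such that, with high probability, $L_N\le KT$ and $\|\mathbf h_t+\mathbf c_t\|_2\le KT$ for all $t\le N$.

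**Lemma 3:** *With high probability the following hold for all $q\le KT$.*

*(a) If $\|\mathbf h\|_2\le KT$, then $F(\mathbf h+W(q))\ge U\lambda(q)-o(T)$.*

*(b) There is a vector $\mathbf d$ with $\|\mathbf d\|_2=o(T)$ and $F(\boldsymbol\zeta_q+W(q)+\mathbf d)\le G(\boldsymbol\zeta_q,q)+o(T)$.*

*In addition, for all $\mathbf b$ and $\boldsymbol\omega$,*

$$\boldsymbol\omega\cdot\mathbf b\le\frac{\|\boldsymbol\omega\|_1}{U}F(\mathbf b)+\frac{T}{2\Lambda}\|\boldsymbol\omega\|_2. \tag{22}$$

*Proof:* It suffices to prove (a) and (b) with $C\epsilon T$ in place of $o(T)$, for each fixed small $\epsilon$. Cover $[0,KT]$ by a grid of mesh $\epsilon T$. Across one cell, $U\lambda(q)$, $\boldsymbol\zeta_q$ and $G(\boldsymbol\zeta_q,q)$ change by at most $C\epsilon T$, by (10) and (17). Note also that a vector of norm $O(T)$ has at most $Cs/\epsilon^2$ coordinates larger than $\epsilon\lambda_0$ in magnitude.

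*(a)* For a grid point $q$ put $a=\min(2\eta^2q,(1-\epsilon)\Lambda)$. Let $Z$ count the coordinates for which $W_i$ stays above $\sqrt{2aq}-\epsilon\lambda_0$ throughout $[q,q+\epsilon T]$. Since $\sqrt T=o(\lambda_0)$, the Gaussian tail estimate gives

$$\mathrm EZ\ge s\,e^{\Lambda-a-\epsilon\Lambda/2}\ge s\,e^{\epsilon\Lambda/2}$$

for large $k$.

Let $f$ be a function of one Brownian path, with Wiener chaos components $f_n$. Then

$$\mathrm{cov}(f(W_i),f(W_j))=\sum_{n\ge1}R_{ij}^n\|f_n\|^2.$$

By Schur's inequality every entrywise power of $R$ has operator norm at most $\kappa$. Hence $\mathrm{var}\,Z\le\kappa\,\mathrm EZ$, and $Z\ge\mathrm EZ/2$ with high probability.

Discard the coordinates with $|h_i|>\epsilon\lambda_0$. At least $\mathrm EZ/4$ remain, whatever the choice of $\mathbf h$. Keeping only these in (5) gives, throughout the cell,

$$\frac FU\ge\frac{\Lambda-a}{2\eta}+\sqrt{2aq}-3\epsilon\lambda_0\ge\lambda(q)-C\epsilon\lambda_0.$$

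*(b)* Let $q>0$ be a grid point and let $q'\in[q-\epsilon T,q]$. Put

$$J=\{i:|\zeta_{q,i}|>\epsilon\lambda_0\},\qquad y^*=\sqrt{2\Lambda q},\qquad W_i^*=\sup_{r\le q}|W_i(r)|.$$

Define $b_i'=\zeta_{q,i}$ on $J$. Off $J$, let $b_i'$ be $\zeta_{q,i}$ plus the value of $W_i(q')$ clipped to $[-y^*,y^*]$. Then $\mathbf d=\mathbf b'-\boldsymbol\zeta_{q'}-W(q')$ satisfies

$$\|\mathbf d\|_2\le C\epsilon T+\Big(\sum_{i\in J}W_i^{*2}+\sum_i(W_i^*-y^*)_+^2\Big)^{1/2}.$$

The set $J$ is deterministic, and $\Pr(W_i^*>y)\le2e^{-y^2/2q}$. The expression in parentheses therefore has expectation at most $4q|J|+4qke^{-\Lambda}=o(T^2)$.

The same tail bound and (7) give

$$\mathrm E\,e^{2\eta\min(W_i^*,y^*)}\le(1+4\eta y^*)\max_{0\le y\le y^*}e^{2\eta y-y^2/2q}\le C\Lambda e^{2\eta\lambda(q)-\Lambda}.$$

By Markov's inequality, with high probability $\|\mathbf d\|_2\le C\epsilon T$ and

$$\sum_i2\cosh2\eta b_i'\le2|J|e^{2\eta\|\boldsymbol\zeta_q\|_\infty}+s\,e^{2\eta\lambda(q)+2\epsilon\Lambda}$$

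throughout the cell. Thus $F(\mathbf b')\le G(\boldsymbol\zeta_q,q)+C\epsilon T$, which proves (b).

Finally, put $r_i=2\eta(|b_i|-F(\mathbf b)/U)$. By (5), $\sum_i(r_i)_+^2\le\sum_ie^{r_i}\le s$. Cauchy–Schwarz gives (22), since $\sqrt s/2\eta=T/2\Lambda$. ∎

### D. Comparison of the two paths

Let $Y_t=(\mathbf h_t,t)$, and write $\Gamma(\mathbf w)=(R(\mathbf u-\mathbf w),1)$. Then

$$Y_{t+1}-Y_t=\Gamma(\mathbf w_t),\qquad Y'(q)=t_q'\,\Gamma(\boldsymbol\omega_q).$$

By Lemma 2, $\mathbf u\cdot\mathbf b_t=\mathbf u\cdot\mathbf h_t+o(T)$ with high probability. Subtract (10) from (18). Whenever $|q-L_t|=o(T)$, we obtain for every $\mathbf w$

$$\langle Y_t-Y(q),\Gamma(\mathbf w)\rangle=F(\mathbf b_t)-G(\boldsymbol\zeta_q,q)-\mathbf w\cdot(\mathbf h_t-\boldsymbol\zeta_q)+o(T). \tag{23}$$

We follow $V=\frac12\|Y_t-Y(q)\|^2$, which starts at zero, advancing the two paths alternately.

First hold $q=L_t$ and advance $t$ by one. The increase in $V$ is (23) with $\mathbf w=\mathbf w_t$, plus $\xi_t/2$. By Lemma 3(b) and convexity of $F$,

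$$G(\boldsymbol\zeta_q,q)+o(T)\ge F(\mathbf b_t)+\mathbf w_t\cdot(\boldsymbol\zeta_q-\mathbf h_t+\mathbf d-\mathbf c_t).$$

The increase is therefore at most $o(T)(1+\|\mathbf w_t\|_2)+\xi_t/2$. By Lemma 1, these bounds sum to $o(T^2)$.

Next hold the new value of $t$ and let $q$ run from $L_{t-1}$ to $L_t$. By (23) and (8),

$$\frac{dV}{dq}=t_q'\Big[\boldsymbol\omega_q\cdot\mathbf h_t+(U-\|\boldsymbol\omega_q\|_1)\lambda(q)-F(\mathbf b_t)+o(T)\Big].$$

Put $\Omega(q)=\sup_{r\le KT}|\boldsymbol\omega_q\cdot W(r)|$. Lemma 2, (17) and (22) give

$$\boldsymbol\omega_q\cdot\mathbf h_t\le\frac{\|\boldsymbol\omega_q\|_1}UF(\mathbf b_t)+\Omega(q)+o(T).$$

Lemma 3(a) gives $U\lambda(q)\le U\lambda(L_t)\le F(\mathbf b_t)+o(T)$. Hence $dV/dq\le C\Omega(q)+o(T)$. Since $\boldsymbol\omega_q$ is deterministic,

$$\mathrm E\int_0^{KT}\Omega(q)\,dq\le CT^{3/2}.$$

These moves also add only $o(T^2)$ to $V$, with high probability.

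We conclude that $\max_{t\le N}\|Y_t-Y(L_t)\|=o(T)$. In particular $|t-t_{L_t}|=o(T)$. By (17), $|L_t-q(t)|=o(T)$ and $\|\mathbf h_t-\boldsymbol\zeta(t)\|_2=o(T)$. This is (12). ∎

## II. THE PROOF OF THEOREM 2

Since $\|\mathbf u\|_1\le U$, the left side of (13) minus the right side increases in $q$ at a rate of at least $1-M$. It is nonpositive at $q=0$, and it is decreasing and Lipschitz in $t$. So (13) has a unique root $q(t)$, which is increasing and Lipschitz.

Divide (13) by $\lambda$ and put $r=t/\lambda$:

$$(1-M)\frac q{\lambda}+U\Big(1-\frac{\lambda_0}\lambda\Big)=\sigma^2r+\sum_i|u_i|\min(|u_i|r,1).$$

The left side increases with $q$, because $\lambda$ is positive, increasing and concave. The right side increases with $r$. Hence $\lambda/t$ decreases, and $0\le\dot\lambda\le\lambda/t$.

Put $c_i(t)=\operatorname{sgn}(u_i)\min(|u_i|t,\lambda)$, $\boldsymbol\zeta=R\mathbf c$ and $\boldsymbol\omega=\mathbf u-\dot{\mathbf c}$. Because the target is resolved, $\zeta_i=c_i$ on $S$ and $\|\boldsymbol\zeta\|_\infty\le\lambda$. Thus $G=U\lambda$, and (10) is (13).

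On acquired taps $\omega_i=\operatorname{sgn}(u_i)(|u_i|-\dot\lambda)$ with $|u_i|\ge\dot\lambda$. Elsewhere $\omega_i=0$. So $\|\boldsymbol\omega\|_1\le U$ and $\boldsymbol\omega\cdot\boldsymbol\zeta=\|\boldsymbol\omega\|_1\lambda$, which makes $\boldsymbol\omega$ a maximiser in (8). We have found the unique solution of (9), (10). Differentiating (13) gives (14). ∎

## III. THE PROOF OF THEOREM 3

Keep the notation of Appendix I, with constants now independent of $M$. The bounds (17) still hold. For large $k$ we have $s^4\le T$ and $N\le k^4$.

Put $E_r=\mathbf x_r\mathbf x_r^T-R$, and divide time into blocks of length $D=\lceil s^{11/5}\rceil$. Each entry of the sum of $E_r$ over a block is a centred Gaussian quadratic form with variance at most $2\kappa D$. With high probability all these entries are at most $C\ell\sqrt D$ in magnitude, and $\|\mathbf x_t\|_\infty\le C\sqrt\ell$ for all $t<N$.

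It follows that $\sum_{r<N}\mathbf u^TE_r\mathbf u=o(T)$, so $\sum_{r<N}y_r^2\le CT$. Also $M\gamma_t\le M\|\mathbf x_t\|_\infty^2=o(1)$. The deterministic inequality (20), applied from $0$ to $N$, then gives $L_N\le CT$.

Given the inputs, $\sum n_r\mathbf v_r\cdot\mathbf x_r$ is a martingale with variance at most $CNs\ell=o(T^2)$. Summing (6) again gives (18).

The Jacobian of (1) shows that $\|\mathbf w_{t+1}-\mathbf w_t\|_1\le2M|e_t|\|\mathbf x_t\|_\infty$. The total $\ell_1$ variation of the weights is thus at most $CMT\sqrt\ell$. Replace $\mathbf v_r$ by its value at the start of each complete block, and bound the last incomplete block directly. Since $\|\mathbf v_r\|_1\le2U$,

$$\Big\|\sum_{r<t}E_r\mathbf v_r\Big\|_\infty\le CT\ell\big(UD^{-1/2}+MD\sqrt\ell\big)+C\ell DU=o(T/U).$$

The same estimate, with one more factor of $CU$, gives $\sum\mathbf v_r^TE_r\mathbf v_r=o(T)$. Hence $\sum_{t<N}\xi_t\le CT$.

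With high probability $\|\sum_{r<t}n_r\mathbf x_r\|_\infty\le C\ell\sqrt T$ for all $t\le N$. Therefore

$$\mathbf c_t:=\mathbf b_t-\mathbf h_t=\sum_{r<t}(n_r\mathbf x_r-E_r\mathbf v_r)$$

satisfies $\|\mathbf c_t\|_\infty=o(T/U)$.

We can now repeat Appendix I-D with $W=0$. The vector $\mathbf c_t$ enters only through its inner products with $\mathbf u$, $\mathbf w_t$ and $\boldsymbol\omega_q$. Each of these has $\ell_1$ norm at most $U$, so each product is $o(T)$. Inequality (22) is unchanged. Lemma 3(a) is replaced by

$$F\ge U\lambda_0\ge U\lambda(q)-Mq.$$

Lemma 3(b) holds with $\mathbf d=0$, because for every fixed $\epsilon>0$

$$\sum_i2\cosh2\eta\zeta_{q,i}\le Cs\epsilon^{-2}e^{2\eta\|\boldsymbol\zeta_q\|_\infty}+s\,e^{(1+\epsilon)\Lambda}.$$

The comparison then gives (12). ∎
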